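\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sr}{\operatorname{sr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\title{Randomized opinion dynamics over networks:\\ exact influence recovery from partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many partial observations of a gossip Friedkin--Johnsen dynamics are needed to learn its stationary moments and its influence matrix. Ravazzi, Hojjatinia, Lagoa and Dabbene bounded the probability of an error $\epsilon$ in the moments after $t$ steps by $O(1/(\epsilon^2t))$. For their estimators, and under their hypothesis, we prove exponential bounds in which the costs of slow mixing and of missing data are added instead of multiplied. We then give an efficient estimator whose error is exactly zero, except with exponentially small probability, for every influence matrix and almost all susceptibilities and prejudices. With $n$ agents of degree $d$, each active with probability $\beta$ and observed with probability $\rho\ge\beta$, it needs $O(\frac d\beta\log\frac{nd}\delta)$ steps to reach confidence $1-\delta$. This order is optimal, and the leading constant is optimal in the worst case as $\beta/\rho\to0$.
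\end{abstract}

\section{Introduction}

Models of dynamical social networks describe how individuals revise their opinions under the influence of others. In the model of Friedkin and Johnsen (F\&J) \cite{FJ}, each agent balances the opinions of its neighbors against a fixed prejudice. In its gossip version \cite{RFTI}, agents meet at random, and their opinions fluctuate forever although the time averages converge.

Using such a model requires the influence matrix $W$, which is rarely available. Ravazzi, Hojjatinia, Lagoa and Dabbene \cite{RHLD} proposed to learn it from one randomly subsampled trajectory. Adapting a method for autoregressive processes \cite{Rao}, they estimate the stationary mean and cross-correlations and then solve a Yule--Walker equation. Their main theorem, recalled in \eqref{eq:old}, gives Chebyshev bounds for these moments. If opinions are observed with probability $\rho$, it certifies accuracy $\epsilon$ with confidence $1-\delta$ after about $\rho^{-4}\epsilon^{-2}\delta^{-1}$ relaxation times. The moment approach is developed further in the journal version \cite{TAC} and in the survey \cite{CSM}.\footnote{Our quantitative comparisons are with \cite{RHLD}; the full text of \cite{TAC} was not available to us. Example~\ref{ex} limits what any analysis of these time averages can give.}

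Exponential bounds are known for a related, fully observed gossip model. Xing, He, Fang and Johansson \cite[Lemma 1]{Xing} obtain them from the Poisson equation. In terms of the relaxation time $\tau$ defined below, that argument gives an exponent of order $\epsilon^2t/\tau^2$. Exact recovery has been studied for communities \cite{Xing} and for the graph of a voter model \cite{Du}.

The present work improves the theorem of \cite{RHLD} in two stages. First, we keep its estimators and its hypothesis and obtain an exponent of order $\epsilon^2t/(\tau+\rho^{-2})$, whose denominator cannot be improved in general. Second, we show that a different estimator removes $\epsilon$ and $\tau$ altogether. It recovers $W$, and hence the moments, exactly. For $\rho\ge\beta$ it needs about as long as the agents need to meet all their neighbors, and we prove that no method can be faster.

The idea that noiseless data can identify a switching system algebraically is not new \cite{Vidal}. It was also remarked in \cite{XingCDC} that, under full observation, the changes of state reveal which agents interacted. Here only one of the two agents moves, the weights are unknown, and an unknown number of updates is hidden between observations. The main step is to prove that hidden updates cannot imitate a link.

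\section{Problem formulation}

\subsection{F\&J dynamics with random interactions}

Let $\G=(\V,\E)$ be a graph on $n>2$ agents. It may be directed and may have self-loops; an undirected edge counts as two arcs. Put $\N_i=\{j:(i,j)\in\E\}$, $d_i=|\N_i|\ge1$ and $D=\operatorname{diag}(d_i)$. The matrix $W$ is row-stochastic and vanishes outside $\E$. Agent $i$ has a susceptibility $\lambda_i\in[0,1]$ and a prejudice $u_i=x_i(0)$. We write $\Lambda=\operatorname{diag}(\lambda)$ and choose units so that $u\in[-1,1]^n$.

At step $k\ge0$, independently of the past, a uniformly random set of $\beta n\ge1$ agents is activated. Each active agent $i$ independently chooses a uniform partner $j\in\N_i$ and sets
\begin{equation}\label{eq:dyn}
x_i(k+1)=\lambda_i\big((1-W_{ij})x_i(k)+W_{ij}x_j(k)\big)+(1-\lambda_i)u_i .
\end{equation}
The other agents keep their opinions. We call the sequence of activations and partners the \emph{history}. The opinions stay in $[-1,1]$, and $x(k+1)=A(k)x(k)+B(k)u$ with i.i.d.\ pairs of nonnegative matrices $(A(k),B(k))$. Moreover,
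\[
\overline A:=\Exp[A(k)]=(1-\beta)I+\beta\Lambda\big(I-D^{-1}(I-W)\big).
\]
The hypothesis of \cite{RHLD} is the following.
\begin{itemize}
\item[(A)] Every node of the graph of $W$ can reach a node $i$ with $\lambda_i<1$.
\end{itemize}
Under (A), the spectral radius $\sr(\overline A)$ is less than one, and the limits
\[
x^\star=\lim_k\Exp[x(k)],\qquad \Sigma^{[\ell]}=\lim_k\Exp[x(k)x(k+\ell)^\top]
\]
exist \cite[Proposition 1, Theorem 2 and Lemma 2]{RHLD}. We define the relaxation time $\tau=\max_i\sum_{r\ge0}(\overline A^r\one)_i$. It satisfies
\begin{equation}\label{eq:tau}
\tau\le\min\Big\{\frac1{\beta(1-\lambda_{\max})},\ \frac n{1-\sr(\overline A)}\Big\}.
\end{equation}
The first bound holds because row $i$ of $\overline A$ sums to $1-\beta+\beta\lambda_i$. For the second, $\Gamma=\sum_r\overline A^r$ is the Green matrix of a killed Markov chain, so $\Gamma_{ij}\le\Gamma_{jj}\le\sum_r\sr(\overline A)^r$.

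\subsection{Observation models}

At times $k=1,\dots,t$ we see the entries $x_i(k)$ for which $p_i(k)=1$, and we put $z_i(k)=p_i(k)x_i(k)$. The masks $p(k)\in\{0,1\}^n$ are i.i.d.\ and independent of the history. Let
\[
\pi_i=\Exp[p_i(k)],\qquad \Pi^{[\ell]}_{ij}=\Exp[p_i(k)p_j(k+\ell)],
\]
and assume that $\pi^\star=\min_i\pi_i$ and $\Pi^\star=\min_{ij}\Pi_{ij}^{[\ell]}$ are positive. We label the two schemes of \cite{RHLD} by an index $\nu$.
\begin{itemize}
\item \emph{Intermittent observations} ($\nu=1$): $p(k)=\one$ with probability $\rho$, and $p(k)=0$ otherwise.
\item \emph{Independent random sampling} ($\nu=2$): the $p_i(k)$ are independent with means $\rho_i$, and $\rho=\min_i\rho_i$.
\end{itemize}
In both cases $\pi^\star=\rho$ and $\Pi^\star\ge\rho^2$.

\section{Influence estimation}

\subsection{Estimating the moments by time averages}

The estimators of \cite{RHLD} are
\[
\widehat x_i(t)=\frac1{\pi_it}\sum_{k=1}^tz_i(k),\qquad
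\widehat\Sigma^{[\ell]}_{ij}(t)=\frac1{\Pi^{[\ell]}_{ij}(t-\ell)}\sum_{k=1}^{t-\ell}z_i(k)z_j(k+\ell).
\]
Write $\Delta x=\widehat x(t)-x^\star$ and $\Delta\Sigma=\widehat\Sigma^{[\ell]}(t)-\Sigma^{[\ell]}$. Theorem 3 of \cite{RHLD} states that
\begin{equation}\label{eq:old}
\begin{aligned}
\Prob(\|\Delta x\|_2\ge\epsilon)&\le\frac{C_1}{\epsilon^2(t+1)(1-\sr(\overline A))(\pi^\star)^2},\\
\Prob(\|\Delta\Sigma\|_F\ge\epsilon)&\le\frac{C_2}{\epsilon^2(t-\ell+1)(1-\sr(\overline Q))(\Pi^\star)^2}.
\end{aligned}
\end{equation}
The constants are unspecified. The matrix $\overline Q$ drives the second moments. It is block triangular with a diagonal block $\overline A\otimes I$, so $\sr(\overline Q)\ge\sr(\overline A)$.

\subsection{Proposed algorithm}

Like the reconstruction of $W$ in \cite{RHLD}, our algorithm uses $\Lambda$ and $u$. It does not use $\beta$, the degrees or the law of the masks.

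A \emph{window} of agent $i$ is a pair $s<s'$ of successive times at which $i$ is observed. It contains the steps $s,\dots,s'-1$, and it is \emph{moving} if $x_i(s')\ne x_i(s)$. For $j\ne i$, let $r$ be the last time $\le s$ and $r'$ the first time $\ge s'-1$ at which $j$ is observed. The window is \emph{$j$-readable} if both times exist and $x_j(r)=x_j(r')$; the case $r=r'$ is allowed. Its \emph{$j$-reading} is then
\begin{equation}\label{eq:R}
R=\frac{x_i(s')-\lambda_ix_i(s)-(1-\lambda_i)u_i}{\lambda_i\,(x_j(r)-x_i(s))},
\end{equation}
provided the denominator is nonzero. This is the weight that would explain the window by a single meeting with $j$. Most readings are spurious, so we keep those that repeat. Row $i$ of $\widehat W_t$ is computed as follows, with any fixed rule for ties.
\begin{enumerate}
\item If some $j$-reading equals $1$, return the unit row $e_j^\top$.
\item Otherwise, for each $j\ne i$, look for two distinct moving windows with the same nonzero $j$-reading. Set $(\widehat W_t)_{ij}$ to that value, or to $0$ if there is none. Choose the diagonal entry so that the row sums to one.
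\end{enumerate}
By sorting the readings, the whole matrix is obtained in $O(n^2t\log t)$ arithmetic operations and comparisons.

\section{Theoretical results}

Our first result sharpens \eqref{eq:old} without any new assumption.

\begin{theorem}\label{thm:conc}
Assume (A), let $0\le\ell<t$, and put
\[
K_1=4\tau+\frac1{\pi^\star},\qquad K_2=8\tau+4\ell+\frac2{\Pi^\star}.
\]
Then $\Exp\|\Delta x\|_2^2\le2nK_1/t$ and $\Exp\|\Delta\Sigma\|_F^2\le2n^2K_2/(t-\ell)$. For $0<\epsilon\le2$,
\begin{align*}
\Prob\big(\max_i|\Delta x_i|\ge\epsilon\big)&\le2n\exp\Big(-\frac{\epsilon^2t}{4K_1}\Big),\\
\Prob\big(\max_{ij}|\Delta\Sigma_{ij}|\ge\epsilon\big)&\le2n^2\exp\Big(-\frac{\epsilon^2(t-\ell)}{4K_2}\Big).
\end{align*}
\end{theorem}

By Markov's inequality and \eqref{eq:tau}, the mean-square bounds imply \eqref{eq:old} with constants depending only on $n$ and $\ell$. They also halve the powers of $\pi^\star$ and $\Pi^\star$, turn a product into a sum, and eliminate $\overline Q$. Both terms of the sum are needed.

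\begin{example}\label{ex}
Take disjoint copies of the path $2-1-3$, with $\lambda=(1,0,0)$, $u=(\frac12,1,0)$ and $W_{12}=W_{13}=\frac12$. Sample independently with $\rho_i=\rho$. Then $\tau=3/\beta$. Each activation of agent $1$ maps $v=x_1-\frac12$ to $v/2\pm\frac14$, so the stationary autocovariance of $x_1$ at lag $r$ is $\frac1{12}(1-\beta/2)^{|r|}$. The masks add an uncorrelated error of limiting variance $\frac13(1/\rho-1)$ per step. Hence
\[
\lim_{t\to\infty}t\,\Exp[(\Delta x_1)^2]=\frac1{3\beta}+\frac1{3\rho}-\frac5{12}\ge\frac1{24}\Big(\tau+\frac1{\pi^\star}\Big).
\]
Since $x_2\equiv1$, the same holds for $\Delta\Sigma_{12}$ with $\Pi^\star=\rho^2$ in place of $\pi^\star=\rho$.
\end{example}

Time averages therefore cannot beat the rate $t^{-1/2}$ in general. Our main result shows that the same data allow zero error. Put $\gamma=1$ if $\rho=1$, and otherwise
\begin{equation}\label{eq:gamma}
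\gamma=\max\Big\{\frac{\rho^{\nu+1}}2,\ \ \frac1{64}\Big(\frac\rho{\rho+8\beta}\Big)^{2\nu},\ \ 1-9\sqrt{\frac\beta\rho}\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\G$ be any graph and $W$ any row-stochastic matrix with support $\E$. For Lebesgue-almost every $(\lambda,u)\in[0,1]^n\times[-1,1]^n$, under either observation scheme and for all $t\ge1$,
\begin{equation}\label{eq:main}
\Prob(\widehat W_t\ne W)\le e^2\sum_{i\in\V}d_i\Big(1+\frac{\beta\gamma t}{d_i}\Big)\exp\Big(-\frac{\beta\gamma t}{d_i}\Big).
\end{equation}
In particular, let $d=\max_id_i$, $0<\delta<1$ and $H=\log(nd/\delta)$. Then $\widehat W_t=W$ with probability at least $1-\delta$ whenever
\[
t\ge\frac d{\beta\gamma}\,(H+\log H+4).
\]
\end{theorem}

The matrix $W$ determines $\G$ and, together with $\beta,\Lambda,u$, the law of the dynamics. If $x^\star$ and $\Sigma^{[\ell]}$ are computed from the model with matrix $\widehat W_t$, both error probabilities in \eqref{eq:old} are therefore bounded by the right side of \eqref{eq:main}, for every $\epsilon>0$ and every $\ell$. This bound involves no spectral gap, smallest weight or condition number. Some pairs $(\lambda,u)$ must be excluded to recover $W$: if $u$ is constant, for instance, no opinion ever moves.

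We next give a converse that applies to every graph. Put $\mu_t=\sum_i\mu_{i,t}$, where
\[
\mu_{i,t}=\begin{cases}(d_i-1)(1-\beta/d_i)^t&\text{if }i\in\N_i,\\ \lfloor d_i/2\rfloor(1-2\beta/d_i)^t&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:lower}
Fix $\G$ with $|\E|>n$ and any $(\lambda,u)$. Let $W$ be uniform on the row-stochastic matrices supported on $\E$. Every Borel estimator $\widetilde W_t$, even one that knows $\G$, $\Lambda$, $u$ and the history, satisfies
\[
\Prob(\widetilde W_t\ne W)\ge\max\Big\{\frac{\mu_t}{1+\mu_t},\ \ 1-\frac{t\sum_i\pi_i}{|\E|-n}\Big\}.
\]
\end{theorem}

To compare the bounds, draw $W$ in this way, and draw $(\lambda,u)$ independently from any density and reveal it. Let $t^\star$ be the least $t$ for which some estimator recovers $W$ with probability at least $1-\delta$.

\begin{corollary}\label{cor}
Suppose that $d_i=d\ge3$ for all $i$, and let $\delta\le\frac12$.
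\begin{enumerate}
\item If $\rho\ge\beta$, then $t^\star=\Theta\big(\frac d\beta\log\frac{nd}\delta\big)$, with absolute constants.
\item If every agent has a self-loop and $\beta/\rho\to0$, then $t^\star=(1+o(1))\frac d\beta\log\frac{nd}\delta$.
\end{enumerate}
In both cases $\widehat W_t$ attains the stated value.
\end{corollary}

Thus, when one agent speaks per step, observing one agent per step on average is as good, up to a constant, as observing everybody. Observing a number of agents that tends to infinity, however slowly, gives even the same leading constant in case 2.

Theorems \ref{thm:conc} and \ref{thm:exact} are proved in Appendices \ref{app:A} and \ref{app:B}. Theorem \ref{thm:lower} and Corollary \ref{cor} are proved in Appendix \ref{app:C}. Remark \ref{rem} treats data of finite precision.

\section{Numerical illustration}

The experiments of \cite{RHLD} use $n=50$, $d=3$ and $\beta=1$. With $\rho=1$, their sparse estimator is reported to need about $50{,}000$ samples to find the edges. For these parameters the right side of \eqref{eq:main} is below $10^{-3}$ once $\gamma t\ge51$. So, for almost every $(\lambda,u)$, all edges and weights are recovered with probability $0.999$ from the following numbers of samples. These values are evaluations of \eqref{eq:main}; we ran no simulations.
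\begin{center}
\begin{tabular}{lc}
Observation scheme&$t$\\\hline
Full, $\rho=1$&51\\
Intermittent, $\rho=0.75$&182\\
Independent, $\rho=0.75$&242
\end{tabular}
\end{center}

\section{Concluding remarks}

We have obtained exponential bounds, with the right worst-case variance, for the estimators of \cite{RHLD}. We have also shown that the same observations determine $W$ exactly, at the optimal speed when $\rho\ge\beta$.

Two limitations remain. First, for $\rho\ll\beta$ our bounds do not match. The upper bound grows at most as $\rho^{-2}$ or $\rho^{-3}$, depending on the scheme, and the lower bound as $\rho^{-1}$. Second, exact recovery relies on the noiseless observation model of \cite{RHLD} and on known, generic $(\lambda,u)$. It is not asserted for special values such as $\lambda_i=1$, which Theorem \ref{thm:conc} does cover.

\appendix
\section{Proof of Theorem \ref{thm:conc}}\label{app:A}

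The following is a variant of Rio's Hoeffding inequality for dependent sequences \cite[Chapter 2]{Rio}. We include a proof.

\begin{lemma}\label{lem:rio}
Let $Y_1,\dots,Y_T$ be bounded and adapted to $(\mathcal F_k)$. Suppose that $|Y_s|\sum_{k=s}^T|\Exp[Y_k|\mathcal F_s]|\le V$ almost surely for each $s$. Then $\Exp\cosh(\theta\sum_kY_k)\le e^{\theta^2VT}$ for all real $\theta$.
\end{lemma}

\begin{proof}
Put $S(r)=\int_0^rY_{\lceil v\rceil}\,dv$. Integration by parts gives
\[
\cosh(\theta S(r))=1+\theta^2\int_0^r\cosh(\theta S(v))\,Y_{\lceil v\rceil}\,(S(r)-S(v))\,dv .
\]
The difference $S(r)-S(v)$ is a combination of the $Y_k$ with $k\ge\lceil v\rceil$, with deterministic coefficients in $[0,1]$. Conditioning on $\mathcal F_{\lceil v\rceil}$ shows that $\Phi(r)=\Exp\cosh(\theta S(r))$ satisfies $\Phi(r)\le1+\theta^2V\int_0^r\Phi$. Gronwall's inequality concludes the proof.
\end{proof}

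We begin with the correlations. Fix $i,j$ and put $T=t-\ell$ and $\Pi=\Pi_{ij}^{[\ell]}$. Then $T\Delta\Sigma_{ij}=\sum_{k=1}^T(Y_k+Z_k)$, where
\[
Y_k=x_i(k)x_j(k+\ell)-\Sigma^{[\ell]}_{ij},\qquad
Z_k=\Big(\frac{p_i(k)p_j(k+\ell)}\Pi-1\Big)x_i(k)x_j(k+\ell).
\]

For $a\in[-1,1]^n$, let $\varphi_r(a)$ be the mean of $x_i(r)x_j(r+\ell)$ when the dynamics starts from $a$, with $u$ unchanged. Two trajectories with the same history differ at time $r$ by at most $2A(r-1)\cdots A(0)\one$, entrywise. The oscillation of $\varphi_r$ is therefore at most
\[
\omega_r=2(\overline A^r\one)_i+2(\overline A^{r+\ell}\one)_j .
\]
Since $\Sigma^{[\ell]}_{ij}=\lim_k\Exp\varphi_r(x(k))$, we get $|\varphi_r-\Sigma_{ij}^{[\ell]}|\le\omega_r$. Take $\mathcal F_s=\sigma(x(0),\dots,x(s+\ell))$. By the Markov property, $|\Exp[Y_k|\mathcal F_s]|\le\omega_{k-s-\ell}$ for $k\ge s+\ell$. Also $|Y_k|\le2$ and $\sum_r\omega_r\le4\tau$. Hence Lemma \ref{lem:rio} applies with $V=2(2\ell+4\tau)$.

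Now condition on the trajectory. Each $Z_k$ is centered, with $|Z_k|\le1/\Pi$ and second moment at most $1/\Pi$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\Exp[e^{\theta Z_k}|x]\le e^{\theta^2/\Pi}$ for $|\theta|\le\Pi$. If $\ell=0$, the $Z_k$ are conditionally independent. If $\ell\ge1$, they are so within each of the two classes defined by the parity of $\lfloor k/\ell\rfloor$. By Cauchy--Schwarz,
\[
\Exp\big[e^{\theta\sum_kZ_k}\,\big|\,x\big]\le e^{2\theta^2T/\Pi}\qquad(|\theta|\le\Pi/2).
\]
Combining the two estimates gives
\[
\Exp\cosh(\theta T\Delta\Sigma_{ij})\le e^{\theta^2K_2T}\qquad(|\theta|\le\Pi^\star/2).
\]
Letting $\theta\to0$ gives $\Exp[(\Delta\Sigma_{ij})^2]\le2K_2/T$. For $\epsilon\le2$ the value $\theta=\epsilon/(2K_2)$ is admissible, and Markov's inequality gives $\Prob(|\Delta\Sigma_{ij}|\ge\epsilon)\le2e^{-\epsilon^2T/(4K_2)}$. Summing over $i,j$ proves both claims on $\Delta\Sigma$.

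For the mean, take $Y_k=x_i(k)-x_i^\star$ and $Z_k=(p_i(k)/\pi_i-1)x_i(k)$. Since $\Exp[x(k)-x^\star|x(s)]=\overline A^{k-s}(x(s)-x^\star)$, Lemma \ref{lem:rio} applies with $V=4\tau$. The $Z_k$ are conditionally independent, so $\Exp\cosh(\theta t\Delta x_i)\le e^{\theta^2K_1t}$ for $|\theta|\le\pi^\star$. We conclude in the same way. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:B}

\subsection*{Reduction to polynomial identities}

Fix $W$. For a given history, each $x_i(k)$ is a real polynomial in $(\lambda,u)$. After clearing denominators, every equality tested by the algorithm is the vanishing of a polynomial. Over all $t$, histories and masks, only countably many polynomials occur. Discard the zero sets of those that are not identically zero; their union is a null set. For the remaining $(\lambda,u)$, a tested equality holds if and only if it holds identically. We may therefore treat $\lambda$ and $u$ as indeterminates.

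For an agent $i$, put $g_h=u_h-u_i$. The forms $g_h$ with $h\ne i$ are linearly independent. Put $w_h=W_{ih}$ for $h\ne i$, and $w_i=0$. With $y_i=x_i-u_i$, an activation with partner $h$ reads
\begin{equation}\label{eq:y}
y_i(k+1)=\lambda_i\big[(1-w_h)y_i(k)+w_h(x_h(k)-u_i)\big].
\end{equation}
Thus $\lambda_i$ divides $y_i(k)$. Call $i$ a \emph{copier} if $\N_i=\{h\}$ for some $h\ne i$. Since $W$ has support $\E$, an agent that is not a copier has $w_h<1$ for all $h$.

To \emph{isolate} $i$ means to substitute $\lambda_v=0$ for all $v\ne i$, and to write $\xi=\lambda_i$. This preserves polynomial identities. It turns $x_v(k)$ into $u_v$ for $v\ne i$, and $y_i(k)$ into a polynomial $y(k)$ that is updated by
\begin{equation}\label{eq:iso}
y\longmapsto\xi\,[(1-w_h)y+w_hg_h].
\end{equation}
Degrees below are in $\xi$, with coefficients in the field $\mathbb R(u)$. Let $m(k)=\deg y(k)$, with $m(k)=0$ if $y(k)=0$.

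Suppose that $i$ is not a copier. Then $y_i(k)=0$ until $i$ first chooses a partner other than itself. That activation and every later one raise $m$ by exactly one. Consequently, for $s<s'$,
\begin{equation}\label{eq:clock}
x_i(s')\ne x_i(s)\iff m(s')>m(s).
\end{equation}

\begin{lemma}[Opinions do not return]\label{lem:return}
If $r\le r'$ and $x_j(r)=x_j(r')$, then $x_j$ is constant on $[r,r']$.
\end{lemma}

\begin{proof}
If $j$ is not a copier, this follows from \eqref{eq:clock}, because $m$ is nondecreasing. For copiers we use induction on $r'$. Let $\N_j=\{h\}$. We may assume that $j$ is active at some step in $[r,r'-1]$, and we let $\sigma'$ be the last such step. By \eqref{eq:y}, $y_j(r')=\lambda_j(x_h(\sigma')-u_j)$. This is nonzero, because $x_h=u_h$ at $\lambda=0$. So $y_j(r)\ne0$, and $j$ has a last activation $\sigma<r$. It follows that $x_h(\sigma)=x_h(\sigma')$. Since $\sigma'<r'$, the opinion $x_h$ is constant on $[\sigma,\sigma']$. All activations of $j$ in this interval then produce the same value.
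\end{proof}

In a $j$-readable window, $x_j$ therefore equals $x_j(r)$ at all times $s,\dots,s'-1$. The reading \eqref{eq:R} is $N/M$, where
\[
N=y_i(s')/\lambda_i-y_i(s),\qquad M=x_j(s)-x_i(s).
\]
Both are polynomials, and $M\ne0$ because $M=g_j$ at $\lambda=0$. Call the window a \emph{hit} for $(i,j)$ if it is $j$-readable and contains exactly one activation of $i$, whose partner is $j$. By \eqref{eq:dyn}, the $j$-reading of a hit is $W_{ij}$.

\begin{lemma}[No false links]\label{lem:sound}
\leavevmode
\begin{enumerate}
\item If a $j$-reading of $i$ equals $1$, then $W_{ij}=1$.
\item If $i$ is not a copier and two distinct moving windows of $i$ have the same nonzero $j$-reading, then this reading is $W_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At $\lambda=0$ we have $M=g_j$ and $N=w_hg_h$, where $h$ is the last partner of $i$ before time $s'$; if there is none, $N=0$. By linear independence, $N=M$ forces $h=j$ and $w_j=1$.

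(2) Let the windows be $(s_1,s_1')$ and $(s_2,s_2')$, with $s_1'\le s_2$. Isolate $i$ in the identity $N_1M_2=N_2M_1$. For $a=1,2$ we then have
\[
N_a=y(s_a')/\xi-y(s_a),\qquad M_a=g_j-y(s_a).
\]
Put $m_a=m(s_a)$ and $q_a=m(s_a')-m_a$. By \eqref{eq:clock}, $q_a\ge1$, and
\[
\deg M_a=m_a,\qquad \deg N_a\le m_a+q_a-1,\qquad m_2\ge m_1+q_1 .
\]
The bound on $\deg N_a$ is an equality if $q_a\ge2$. Comparing degrees in $N_1M_2=N_2M_1$ gives $q_2\le q_1$ when $q_2\ge2$, and this inequality is trivial when $q_2=1$.

Write $q=q_2$. Since $y(s_2)\ne0$, the second window contains exactly $q$ activations of $i$. Let $h$ be the partner in the last of them. Iterating \eqref{eq:iso} gives
\[
y(s_2')=\alpha\xi^qy(s_2)+\xi\phi,\qquad \deg\phi\le q-1,\qquad \phi(0)=w_hg_h,
\]
where $\alpha$ is the product of the $q$ factors $1-w$. Hence
\[
N_2=(1-\alpha\xi^{q-1})M_2+\psi,\qquad \psi:=\phi-(1-\alpha\xi^{q-1})g_j .
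\]
Substituting into $N_1M_2=N_2M_1$ shows that $M_2$ divides $\psi M_1$. If $\psi$ were nonzero, we would have
\[
\deg(\psi M_1)\le q-1+m_1<q_1+m_1\le\deg M_2,
\]
which is impossible. So $\psi=0$.

If $q\ge2$, then $\psi(0)=0$ gives $w_hg_h=g_j$. This makes $i$ a copier, contrary to assumption. Thus $q=1$ and $0=\psi=w_h(g_h-g_j)$, so $h=i$ or $h=j$.

These are statements about the history, so they also hold before isolation. If the single partner is $i$, the reading is $0$ by \eqref{eq:dyn}, which is excluded. The second window is therefore a hit for $(i,j)$.
\end{proof}

Suppose that every arc $(i,j)\in\E$ with $j\ne i$ has at least two hits. If $i$ is a copier, step 1 of the algorithm applies, and it is correct by Lemma \ref{lem:sound}(1). If not, step 1 does not apply and the hits are moving by \eqref{eq:clock}. Step 2 then finds every positive off-diagonal weight, and by Lemma \ref{lem:sound}(2) it finds nothing else. Hence $\widehat W_t=W$.

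\subsection*{Counting the hits}

Fix an arc $(i,j)$ with $j\ne i$. Cut the times $1,\dots,t$ into $b=\lfloor t/L\rfloor$ disjoint blocks of $L\ge2$ consecutive times. For each term $\gamma'$ in \eqref{eq:gamma} we find an $L$ and an event, determined by the masks and steps inside a block, that produces a hit in that block and has probability at least $\beta\gamma'L/d_i$.

\emph{Short blocks.} Take $L=2$. Require that $i$ be observed at both times, that $j$ be observed at the first, and that $i$ choose $j$ in between. The probability is at least $\rho^{\nu+1}\beta/d_i$, which gives the first term. If $\beta>\frac14$, this term is the largest, so assume from now on that $\beta\le\frac14$.

\emph{Long blocks.} Number the times of the block $1,\dots,L$. For $1\le k<L$, let $E_k$ be the following event.
\begin{itemize}
\item During steps $1,\dots,L-1$, agent $j$ is never active, and $i$ is active only at step $k$, when it chooses $j$.
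\item In $[1,k]$, some observation of $j$ occurs no later than some observation of $i$.
\item In $[k+1,L]$, some observation of $i$ occurs no later than some observation of $j$.
\end{itemize}
The events $E_k$ are disjoint, and each produces a hit. At any step, $i$ is active and $j$ is not with probability at least $\beta(1-\beta)$, and neither is active with probability at least $1-2\beta$.

On an interval of $v$ times, each observation condition has probability at least $f(v)^\nu$, where $f(v)=1-e^{-\rho v/2}$. For $\nu=1$, any observation in the interval suffices. For $\nu=2$, it suffices to observe one agent in the first $\lceil v/2\rceil$ times and the other in the last $\lceil v/2\rceil$. Thus $\Prob(\bigcup_kE_k)\ge\beta\gamma_LL/d_i$, where
\[
\gamma_L=(1-2\beta)^{L-1}\,\frac1L\sum_{k=1}^{L-1}\big(f(k)f(L-k)\big)^\nu .
\]

Take first $L=1+\lfloor1/(4\beta)\rfloor$. Then $(1-2\beta)^{L-1}\ge\frac12$ and $f(L)\ge\rho/(\rho+8\beta)$. By concavity, $f(k)\ge(k/L)f(L)$. Moreover,
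\[
\frac1L\sum_{k=1}^{L-1}\Big(\frac kL\Big)^2\Big(1-\frac kL\Big)^2=\frac{1-L^{-4}}{30}\ge\frac1{32}.
\]
So $\gamma_L$ is at least the second term of \eqref{eq:gamma}.

Take next $L=\lceil3/\sqrt{2\beta\rho}\,\rceil$. The sum in $\gamma_L$ is at least $L-1-4\sum_{k\ge1}e^{-\rho k/2}\ge L-9/\rho$. Therefore
\[
\gamma_L\ge1-2\beta(L-1)-\frac9{\rho L}\ge1-6\sqrt{2\beta/\rho},
\]
which is at least the third term.

For a suitable $L$, the number of hits thus dominates a binomial variable with $b$ trials and success probability $p=\beta\gamma L/d_i\le1$. Put $\kappa=\beta\gamma t/d_i$, so that $\kappa-2\le(b-1)p\le\kappa$. For $b\ge1$, the probability of fewer than two hits is at most
\[
(1-p)^{b-1}\big(1+(b-1)p\big)\le(1+\kappa)e^{2-\kappa}.
\]
For $b=0$ the right side exceeds one. If $\rho=1$, every step in $1,\dots,t-1$ at which $i$ chooses $j$ is a hit. The same calculation then applies with $b=t-1$, $p=\beta/d_i$ and $\gamma=1$.

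A union bound over the arcs proves \eqref{eq:main}. Finally, $(1+\kappa)e^{-\kappa}$ is decreasing. At $\kappa=H+\log H+4$, since $H\ge1$,
\[
e^2nd(1+\kappa)e^{-\kappa}=\delta\,\frac{5+H+\log H}{e^2H}\le\delta .
\]
This proves the last assertion. \qed

\begin{remark}[Finite precision]\label{rem}
Suppose that the entries of $W$ are multiples of $1/J$ for a known integer $J$, and that $(\lambda,u)$ is uniform. Then $O(t\log(nJt/\delta))$ bits of each input suffice, at the price of an additional failure probability $\delta$.

Indeed, given the history and the masks, the algorithm tests at most $5n^2t^2$ polynomials. They have total degree at most $a=2t+4$ and coefficients in $J^{-2t}\mathbb Z$. For $\zeta<1$, a nonzero such polynomial has modulus at least $\eta=J^{-2t}\zeta^a$, except with probability at most $2a\zeta$. This follows by induction on the number of variables: apply the bound to the leading coefficient in the last variable, and keep that variable at distance $\zeta$ from each root. Take $\zeta=\delta/(10an^2t^2)$.

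Each tested expression is $O(1)$-Lipschitz in the inputs. If the input errors are a sufficiently small constant times $\eta/J$, thresholding at $\eta/2$ decides every test correctly. The accepted readings then have errors below $1/(2J)$, and rounding recovers them.
\end{remark}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{app:C}

Since $\G$ is fixed, the history and the masks are independent of $W$. Condition on them. The observations are then a polynomial map $F(W)$ on a polytope of dimension $m=|\E|-n$. This map is injective on the Borel set $\mathcal S$ where the estimator succeeds.

Suppose that the Jacobian of $F$ has rank less than $m$ everywhere. Its rank is maximal on an open set of full measure. By the constant rank theorem, this set is covered by countably many smooth charts in which $F$ does not depend on the last coordinate. In each chart, $\mathcal S$ meets each line in that direction at most once. By Fubini's theorem $\mathcal S$ is null, so the estimator fails almost surely. We exhibit two events on which the rank is deficient.

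The first is that fewer than $m$ entries are observed. By Markov's inequality, this has probability at least $1-t\sum_i\pi_i/m$.

For the second, form disjoint groups of neighbors of each agent $i$. If $i\in\N_i$, take the $d_i-1$ singletons $\{j\}$ with $j\ne i$. Otherwise take $\lfloor d_i/2\rfloor$ pairs $\{j,j'\}$. Suppose that $i$ chooses no member of some group during steps $0,\dots,t-1$. Then $F$ is unchanged when weight is moved between $W_{ij}$ and $W_{ii}$ in the first case, since $W_{ii}$ cancels in \eqref{eq:dyn}, or between $W_{ij}$ and $W_{ij'}$ in the second. So the rank is deficient.

Let $U$ be the number of unused groups, so that $\Exp U=\mu_t$. Two groups of one agent are never used at the same step, and two distinct agents are both active with probability at most $\beta^2$. The uses of two distinct groups at a given step are therefore nonpositively correlated, and so are their complements. By independence of the steps, $\Exp U^2\le\mu_t+\mu_t^2$. Cauchy--Schwarz gives $\Prob(U>0)\ge\mu_t/(1+\mu_t)$, as in the classical coupon collector problem. This proves Theorem \ref{thm:lower}.

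The upper bounds in Corollary \ref{cor} follow from Theorem \ref{thm:exact} and Fubini's theorem. Indeed, $\gamma$ is bounded below by an absolute constant if $\rho\ge\beta$. If $\beta/\rho\to0$, then $\gamma\to1$, and $H\to\infty$ because $n\ge1/\beta$.

For the lower bounds, an error probability at most $\delta\le\frac12$ requires $\mu_t\le2\delta$. We use $1-v\ge e^{-v/(1-v)}$ for $0\le v<1$. Since $d\ge3$, it gives $\mu_t\ge\frac{nd}3e^{-6\beta t/d}$. Hence
\[
t^\star\ge\frac d{6\beta}(H-\log6),\qquad\text{where }H\ge\log18 .
\]
If every agent has a self-loop, then $\mu_t\ge\frac{2nd}3e^{-t/(d/\beta-1)}$, so $t^\star\ge(d/\beta-1)(H-\log3)$. \qed

\begin{thebibliography}{99}
\bibitem{FJ} N. E. Friedkin and E. C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociology}, vol. 15, 1990.
\bibitem{RFTI} C. Ravazzi, P. Frasca, R. Tempo and H. Ishii, ``Ergodic randomized algorithms and dynamics over networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 2, pp. 78--87, 2015.
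\bibitem{RHLD} C. Ravazzi, S. Hojjatinia, C. M. Lagoa and F. Dabbene, ``Randomized opinion dynamics over networks: influence estimation from partial observations,'' arXiv:1804.07220, 2018.
\bibitem{Rao} M. Rao, T. Javidi, Y. C. Eldar and A. Goldsmith, ``Estimation in autoregressive processes with partial observations,'' \emph{Proc. ICASSP}, pp. 4212--4216, 2017.
\bibitem{TAC} C. Ravazzi, S. Hojjatinia, C. M. Lagoa and F. Dabbene, ``Ergodic opinion dynamics over networks: learning influences from partial observations,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 2709--2723, 2021.
\bibitem{CSM} C. Ravazzi, F. Dabbene, C. Lagoa and A. V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks,'' \emph{IEEE Control Systems}, vol. 41, no. 5, pp. 61--103, 2021.
\bibitem{Xing} Y. Xing, X. He, H. Fang and K. H. Johansson, ``Community structure recovery and interaction probability estimation for gossip opinion dynamics,'' \emph{Automatica}, vol. 154, 2023; arXiv:2102.09683.
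\bibitem{Du} H. Du, S. Ha and O. Sol\'e-Pi, ``Sharp threshold for network recovery from voter model dynamics,'' arXiv:2504.04748, 2025.
\bibitem{Vidal} R. Vidal, S. Soatto, Y. Ma and S. Sastry, ``An algebraic geometric approach to the identification of a class of linear hybrid systems,'' \emph{Proc. IEEE CDC}, 2003.
\bibitem{XingCDC} Y. Xing, X. He, H. Fang and K. H. Johansson, ``Community detection for gossip dynamics with stubborn agents,'' arXiv:2003.14028, 2020.
\bibitem{Rio} E. Rio, \emph{Asymptotic Theory of Weakly Dependent Random Processes}, Springer, 2017.
\end{thebibliography}
\end{document}
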